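# A Short Convergence Proof for a System of General Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noor, Noor and Al-Said proved that a two-step resolvent method converges strongly to a solution of their five-operator system of variational inclusions in a Hilbert space. They assume that one operator is maximal monotone, that the other four are strongly monotone and Lipschitzian, and that the constants and step sizes satisfy explicit inequalities. We derive their theorem from one chain of three elementary inequalities, without a fixed point reformulation of the system. The same chain gives a linear rate at least as good as theirs. With the theorems of Minty and Banach, it also gives existence, uniqueness and convergence under a strictly weaker condition on the constants.

**Keywords:** Variational inclusions, strongly monotone operators, resolvent method, linear convergence, Hilbert spaces.

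## 1. Introduction

Systems of variational inclusions extend the systems of variational inequalities treated by two-step projection methods, see Verma [9]. Noor, Noor and Al-Said [4] studied such a system with two inner operators $g$ and $h$. Their main result, [4, Theorem 4.1], is the strong convergence of a resolvent method for strongly monotone Lipschitzian data, under conditions (7) and (8) below. Their proof follows the technique of Noor [3]: an equation $g(x)=z$ is rewritten as $x=x-g(x)+z$. The error to be estimated then occurs on both sides of the resulting inequality, and its second occurrence has to be bounded and absorbed. Fixed point formulations are also used for related systems in [5, 6].

In this paper, we show that this detour can be omitted. We compare the inclusions for the iterates directly with those for the solution, and recover the error in $x$ from the error in $g(x)$ by strong monotonicity. One short lemma then covers both steps of the method. The proof of the convergence theorem uses only the definitions, the expansion of a square, and the Cauchy–Schwarz and triangle inequalities.

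The individual tools are not new. Estimate (4) goes back to Zarantonello [10], and the comparison of both $g$ and $\rho T_1$ with the identity is taken from [3, 4]. The expansiveness of strongly monotone maps is a standard fact. Soori, O'Regan and Agarwal [8] used it to shorten a different convergence proof, and Anh, Hai and Manh [1] used Lipschitz inverses to solve general variational inequalities. Saeidi [7] applied the contraction principle to the system of [9], which has no inner operators. We know of no proof of [4, Theorem 4.1] other than the original one, with which we compare ours in Remark 4.1.

## 2. Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space, $T_1,T_2,g,h:H\to H$ are maps, and $\rho,\eta>0$. The operator $A:H\to 2^H$ is *monotone*, that is,
$$\langle z-z',p-p'\rangle\ge0\quad\text{whenever } z\in A(p),\ z'\in A(p').$$
It is *maximal monotone* if it has no proper monotone extension.

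The system of [4] asks for $x^*,y^*\in H$ with
$$\left.\begin{aligned}
g(y^*)-\rho T_1(y^*)&\in g(x^*)+\rho A(g(x^*))\\
h(x^*)-\eta T_2(x^*)&\in h(y^*)+\eta A(h(y^*))
\end{aligned}\right\}.\tag{1}$$

Two special cases connect it with earlier work.

**I.** When $A$ is the subdifferential of a proper, convex, lower semicontinuous function, (1) is the system of mixed general variational inequalities of [4].

**II.** When $A$ is the normal cone operator of a nonempty closed convex set, $g=h=I$ and $T_1=T_2$, it is the system considered in [7, 9].

## 3. Iterative algorithms

This section recalls the method and proves the only estimate we need.

**Definition 3.1.** For $\lambda>0$, the resolvent of $A$ is $J_{\lambda A}=(I+\lambda A)^{-1}$. Thus $p=J_{\lambda A}(z)$ means $z\in p+\lambda A(p)$.

**Algorithm 3.1** ([4, Algorithm 3.2]). Starting from $y_0\in H$, determine $x_{n+1}$ and $y_{n+1}$ for $n\ge0$ from
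$$\begin{aligned}
x_{n+1}&=x_{n+1}-g(x_{n+1})+J_{\rho A}[g(y_n)-\rho T_1(y_n)],\\
y_{n+1}&=y_{n+1}-h(y_{n+1})+J_{\eta A}[h(x_{n+1})-\eta T_2(x_{n+1})].
\end{aligned}\tag{2}$$

In [4] both resolvents are written $J_A$, with the parameter understood. By Definition 3.1, equations (2) say that
$$\left.\begin{aligned}
g(y_n)-\rho T_1(y_n)&\in g(x_{n+1})+\rho A(g(x_{n+1}))\\
h(x_{n+1})-\eta T_2(x_{n+1})&\in h(y_{n+1})+\eta A(h(y_{n+1}))
\end{aligned}\right\}.\tag{3}$$

**Definition 3.2.** Let $r,\mu>0$. A map $f:H\to H$ is *of type* $(r,\mu)$ if it is $r$-strongly monotone and $\mu$-Lipschitzian, that is, for all $v,v'\in H$,
$$\langle f(v)-f(v'),v-v'\rangle\ge r\|v-v'\|^2,\qquad \|f(v)-f(v')\|\le\mu\|v-v'\|.$$

For such a map, $\mu\ge r$ by the Cauchy–Schwarz inequality, so
$$\delta(r,\mu):=\sqrt{1-2r+\mu^2}\ \ge\ 1-r .$$
With $d=v-v'$, we also have
$$\|f(v)-f(v')-d\|^2=\|d\|^2-2\langle f(v)-f(v'),d\rangle+\|f(v)-f(v')\|^2\le\delta(r,\mu)^2\|d\|^2.\tag{4}$$

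**Lemma 3.1.** *Let $f$ be of type $(r,\mu)$, let $S$ be of type $(s,\nu)$, and let $B:H\to2^H$ be monotone. If*
$$f(v)-S(v)\in f(u)+B(f(u)),\qquad f(v')-S(v')\in f(u')+B(f(u')),$$
*then $r\|u-u'\|\le[\delta(r,\mu)+\delta(s,\nu)]\,\|v-v'\|$.*

**Proof.** Put $p=f(u)-f(u')$, $d=v-v'$ and
$$w=[f(v)-f(v')-d]-[S(v)-S(v')-d].$$
Strong monotonicity of $f$ gives $r\|u-u'\|^2\le\langle p,u-u'\rangle$. Monotonicity of $B$ gives $\langle w-p,p\rangle\ge0$, that is, $\|p\|^2\le\langle w,p\rangle$. Apply the Cauchy–Schwarz inequality to these two bounds, and (4) to the two brackets in $w$. This yields
$$r\|u-u'\|\ \le\ \|p\|\ \le\ \|w\|\ \le\ [\delta(r,\mu)+\delta(s,\nu)]\,\|d\|.\qquad\square\tag{5}$$

## 4. Main Result

For $T_1,T_2,g,h$ of types $(r_1,\mu_1),\dots,(r_4,\mu_4)$ respectively, put $k=2\delta(r_3,\mu_3)$, $k_1=2\delta(r_4,\mu_4)$ and
$$\theta_1=\frac{k/2+\delta(\rho r_1,\rho\mu_1)}{r_3},\qquad
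\theta_2=\frac{k_1/2+\delta(\eta r_2,\eta\mu_2)}{r_4}.\tag{6}$$

The following is [4, Theorem 4.1], with a rate added. The statement in [4] misprints the Lipschitz constant of $T_2$ as $\mu_3$; its step size condition and its proof use $\mu_2$.

**Theorem 4.1.** *Let $A$ be monotone, let $T_1,T_2,g,h$ be of types $(r_1,\mu_1),\dots,(r_4,\mu_4)$, and let $(x^*,y^*)$ solve (1). Suppose that*
$$\left|\rho-\frac{r_1}{\mu_1^2}\right|<\frac{\sqrt{r_1^2-\mu_1^2k(2-k)}}{\mu_1^2},\qquad r_1>\mu_1\sqrt{k(2-k)},\qquad k<1,\tag{7}$$
$$\left|\eta-\frac{r_2}{\mu_2^2}\right|<\frac{\sqrt{r_2^2-\mu_2^2k_1(2-k_1)}}{\mu_2^2},\qquad r_2>\mu_2\sqrt{k_1(2-k_1)},\qquad k_1<1.\tag{8}$$
*Then $\theta_1,\theta_2<1$, and sequences generated by Algorithm 3.1 from any $y_0\in H$ satisfy*
$$\|y_n-y^*\|\le(\theta_1\theta_2)^n\|y_0-y^*\|,\qquad
\|x_{n+1}-x^*\|\le\theta_1(\theta_1\theta_2)^n\|y_0-y^*\|.\tag{9}$$
*In particular, $x_n\to x^*$ and $y_n\to y^*$ strongly.*

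**Proof.** The maps $\rho T_1$ and $\eta T_2$ are of types $(\rho r_1,\rho\mu_1)$ and $(\eta r_2,\eta\mu_2)$. Apply Lemma 3.1 to corresponding lines of (3) and (1), with $(f,S,B)=(g,\rho T_1,\rho A)$ and then $(h,\eta T_2,\eta A)$. We get
$$\|x_{n+1}-x^*\|\le\theta_1\|y_n-y^*\|,\qquad \|y_{n+1}-y^*\|\le\theta_2\|x_{n+1}-x^*\|,$$
and (9) follows by induction.

Squaring the first inequality in (7) and rearranging gives $1-2\rho r_1+\rho^2\mu_1^2<(1-k)^2$. Since $k<1$, this means $\delta(\rho r_1,\rho\mu_1)<1-k$. Therefore
$$r_3\theta_1<1-k/2=1-\delta(r_3,\mu_3)\le r_3,$$
so $\theta_1<1$. The same computation with (8) gives $\theta_2<1$. $\square$

This completes the proof of the theorem of [4]. As a supplement, we show that Lemma 3.1 also makes it unnecessary to assume that a solution exists. Existence and uniqueness were raised as a question in [4, Remark 3.1]. For an earlier existence and uniqueness theorem for an extended system, see Petrot and Balooee [6].

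**Corollary 4.1.** *Let $A$ be maximal monotone and let $T_1,T_2,g,h$ be of types $(r_1,\mu_1),\dots,(r_4,\mu_4)$. Suppose that $\theta_1\theta_2<1$, as is the case under (7) and (8). Then (1) has exactly one solution, Algorithm 3.1 determines unique sequences from each $y_0\in H$, and (9) holds.*

**Proof.** Let $z\in H$ and $t=r_3/\mu_3^2$. By (4) applied to $tg$, the map $u\mapsto u-t(g(u)-z)$ is Lipschitzian with constant $\sqrt{1-r_3^2/\mu_3^2}<1$. By Banach's contraction principle it has a fixed point, so $g$ is onto. Minty's theorem [2] states that $I+\lambda A$ is onto whenever $A$ is maximal monotone and $\lambda>0$. Hence, for each $v\in H$, the inclusion
$$g(v)-\rho T_1(v)\in g(u)+\rho A(g(u))$$
has a solution $u=F(v)$. By Lemma 3.1, this solution is unique and $F$ is $\theta_1$-Lipschitzian. In the same way, $(h,\eta T_2,\eta A)$ defines a $\theta_2$-Lipschitzian map $G$.

Now (3) reads $x_{n+1}=F(y_n)$, $y_{n+1}=G(x_{n+1})$, and (1) reads $x^*=F(y^*)$, $y^*=G(x^*)$. The map $G\circ F$ is a contraction with constant $\theta_1\theta_2$, so all the assertions follow from Banach's principle. $\square$

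**Remark 4.1.** Our proof shares with that of [4] the estimate (4) and the nonexpansiveness of the resolvent, which is the middle inequality of (5). It dispenses with three steps of [4]:

- the reformulation of (1) as a fixed point problem;
- the estimates of $I-g$ at $x_{n+1}$ and of $I-h$ at $y_{n+1}$;
- the absorption of these two terms into the left-hand sides.

Those steps also lose information. They produce the denominators $1-k/2$ and $1-k_1/2$, whereas (6) has $r_3\ge1-k/2$ and $r_4\ge1-k_1/2$.

For example, take $A=0$, $T_1=T_2=I$, $\rho=\eta=1$ and $g=h=cI$ with $c>1$. The solution is $(0,0)$, and each half-step of the algorithm is multiplication by $(c-1)/c$. With $r_1=\mu_1=r_2=\mu_2=1$ and $r_3=\mu_3=r_4=\mu_4=c$, formula (6) gives $\theta_1=\theta_2=(c-1)/c$. Thus Corollary 4.1 applies for every $c>1$, and (9) holds with equality. Conditions (7) and (8) require $c<3/2$, and in that range the argument of [4] gives the larger factor $(c-1)/(2-c)$.

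**Conclusion.** The convergence theorem of Noor, Noor and Al-Said follows from the chain (5), applied once to each inclusion of the system. For maximal monotone $A$ and strongly monotone Lipschitzian $T_1,T_2,g,h$, the same chain leads to a unique solution and linear convergence whenever $\theta_1\theta_2<1$. This condition is strictly weaker than (7) and (8).
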